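# On-Line Forests Are Minimax up to Dimension-Free Logarithmic Factors for Compact Classes Defined by First-Order Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression with bounded responses on an arbitrary measurable space, when the prior on the regression function is a bound on a first-order energy. Such energies include all integrals of nondecreasing functions of $|f(x)-f(x')|$ or $|\nabla f(x)|$ that vanish at zero. They need not be convex or homogeneous.

Suppose that the prior class is totally bounded in $L_2(\mu)$ for a known probability measure $\mu$. We prove that there is a random family of $O(\log^3N)$ binary trees, with an on-line estimator built on it, whose risk after $m\le N$ samples is within a factor $C\log^{11}N$ of the minimax risk for the actual marginal. This holds simultaneously for all marginals with density at most $N$ with respect to $\mu$. The constant $C$ is absolute. Within the same factor, the minimax risk is given by a packing of disjointly supported bumps. The trees are obtained by an existence argument.

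We also exhibit a first-order class on $[0,1]^4$ for which the adaptive partitions of any single tree miss the optimal approximation rate by a power.

**Keywords:** distribution-free regression, minimax risk, adaptive partitions, on-line algorithms, entropy numbers

## 1. Introduction

We ask for which notions of smoothness, and for which distributions of the covariate, estimators built on partitions are optimal. Let $X$ be a measurable space and let $\rho$ be an unknown probability measure on $X\times[-1,1]$. We write $\nu$ for its marginal on $X$ and $f_\rho(x)=E(y\mid x)$ for its regression function. From independent samples $\mathbf z=((x_i,y_i))_{i\le m}$ we wish to estimate $f_\rho$ in the norm $\|\cdot\|_\nu$ of $L_2(X,\nu)$. Given a class $\Theta$, the benchmark is

$$R_m(\Theta,\nu):=\inf_{\hat f}\ \sup_\rho\ E\|\hat f-f_\rho\|_\nu^2. \tag{1}$$

The supremum is over all $\rho$ with marginal $\nu$ and with a version of $f_\rho$ in $\Theta$. The estimators in (1) may use $\nu$.

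Binev, Cohen, Dahmen, DeVore and Temlyakov (2005) fix a master tree of subsets of $X$ and select a partition from it by thresholding. Their estimator runs on-line and does not use $\nu$. Under a mild additional regularity condition, it has risk $O((\log m/m)^{2s/(2s+1)})$ on classes $\mathcal B^s$ whose members are approximated to order $n^{-s}$ by $n$ cells of that tree.

These classes are defined by the approximation method itself. The same authors point out that entropy, smoothness and approximation measure compactness in essentially equivalent ways for Lebesgue measure, and that a corresponding theory of smoothness is lacking for general measures. This leaves three questions. Given a notion of smoothness and an arbitrary marginal, what is the best rate? Do partitions attain it? Must the marginal be known?

There are two kinds of earlier answers. The first describes (1) by metric entropy (Birgé, 1983; Yang and Barron, 1999). It is very general, but it uses nets in $L_2(\nu)$ and gives no link with smoothness or partitions. Moreover, entropy bounds alone do not ensure learnability when the marginal is unknown (Dudley et al., 1994).

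The second kind treats particular geometries. For Euclidean domains, see Kerkyacharian et al. (2001), Hu et al. (2022), DeVore et al. (2025) and, in the on-line setting, Liautaud et al. (2025). For total variation on graphs, matching bounds up to logarithms were found on grids (Hütter and Rigollet, 2016; Sadhanala et al., 2016) and on trees of bounded degree (Madrid Padilla et al., 2018). The last paper reduces every graph to a chain, but the resulting rate need not be optimal for the given graph. Closest to our aim are the methods based on random spanning trees, which handle functions with few jumps on any finite graph (Cesa-Bianchi et al., 2013; Sharpnack et al., 2013; see also Fan and Guan, 2018).

We answer the three questions, up to logarithms, for classes defined by energies that satisfy a single contraction inequality, (2) below. Assuming only that the class is totally bounded in $L_2(\mu)$, we obtain the following.

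(i) For the marginal $\mu$, the minimax risk and the entropy are determined, up to powers of $\log m$, by how many disjoint bumps fit within the energy budget. No dimension, cardinality, doubling constant or Poincaré inequality enters.

(ii) One on-line piecewise constant estimator attains (1) up to $C\log^{11}N$ for every $\nu\le N\mu$ and every $m\le N$. When $X$ is finite, $\mu$ is uniform and $N\ge\#X$, this covers all marginals.

(iii) The energy may be nonconvex, and its growth may vary with position and direction. At this level of generality one master tree cannot always approximate at the optimal rate. We use different trees for oscillations of different amplitudes.

We do not give an efficient procedure for finding the trees, and we have not optimized the powers of the logarithm. Smoothness of order higher than one is outside our scope.

Several ingredients of the proofs are borrowed.

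- Obtaining a distribution on trees from a zero-sum game goes back to Alon et al. (1995); see also Räcke (2008).
- Measuring the distance between points by how often members of a class separate them is the idea behind Chazelle and Welzl (1989).
- Our splitting rule combines the random shifts of Linial and Saks (1993) and Miller et al. (2013) with the dichotomy between coordinate cuts and dense balls of Indyk (2001).
- Lee et al. (2014) turn random partitions into disjointly supported functions of small quadratic energy.
- Our estimator is a form of defensive forecasting (Vovk et al., 2005), aimed at multicalibration (Hébert-Johnson et al., 2018).

Section 2 contains the definitions and main results. Section 3 analyzes the estimator on a fixed forest, Section 4 constructs the forest, and Section 5 derives the minimax statements. Section 6 shows that one tree is not enough and that a natural weakening of (2) is insufficient. Throughout, $C$ and $c$ are absolute positive constants.

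## 2. The Strategy and the Main Results

### 2.1 First-Order Energies and Bumps

Call a finite family of functions *disjoint* if at most one of them is nonzero at each point. A *first-order energy* is a map $\mathcal E$ from the bounded measurable functions on $X$ to $[0,\infty]$ such that $\mathcal E(0)=0$ and

$$\sum_{j=1}^n\mathcal E\big(\Phi_j(f_1,\dots,f_k)\big)\le2\sum_{i=1}^k\mathcal E(f_i) \tag{2}$$

for all $f_1,\dots,f_k$ and all disjoint $\Phi_1,\dots,\Phi_n:\mathbb R^k\to\mathbb R$ that are 1-Lipschitz for the maximum norm. Sums and positive multiples of such energies are again of this type. We give three sources of examples.

*Differences.* Let $W$ be any measure on $X\times X$. Let $\psi$ be measurable with values in $[0,\infty]$, nondecreasing in its last argument, and zero when that argument is zero. Put

$$\mathcal E(f)=\int\psi\big(x,x',|f(x)-f(x')|\big)\,dW(x,x').$$

For a given pair $(x,x')$, at most two of the functions on the left of (2) have a nonzero difference. Each such difference is at most $\max_i|f_i(x)-f_i(x')|$, which proves (2). This covers:

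- arbitrary nondecreasing edge penalties on graphs, including the number of jumps;
- Hölder balls on metric spaces;
- the $p$-th powers of the Sobolev–Slobodeckij seminorms, for all $p>0$.

*Gradients.* On a Euclidean domain, take $\mathcal E(f)=\int\psi(x,|\nabla f|)\,dx$ for locally Lipschitz $f$, and $\mathcal E(f)=\infty$ otherwise. A partial derivative may replace the gradient. Here (2) holds because the gradient of a function vanishes almost everywhere on its zero set, and $|\nabla\Phi_j(f_1,\dots,f_k)|\le\max_i|\nabla f_i|$. The total variation is covered by smooth approximation and lower semicontinuity.

*Abstract forms.* Consider a $p$-energy form with the generalized $p$-contraction property of Kajino and Shimizu (2024), in which constants have zero energy. That property states in particular that $\sum_i\mathcal E(f_i)$ does not increase under 1-Lipschitz maps $\ell_p^k\to\ell_p^n$ fixing the origin. Applying it to $2^{-1/p}(\Phi-\Phi(0))$ gives (2). Their examples include symmetric Dirichlet forms and $p$-energies on fractals.

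From now on $\mathcal E$ is a first-order energy and

$$\Theta:=\{f:\ \sup|f|\le1,\ \mathcal E(f)\le1\}.$$

For $0<t\le1$ define

$$\Psi_\nu(t):=\sup\Big\{\sum_i\min(\|g_i\|_\nu^2,t):\ (g_i)\text{ disjoint},\ 0\le g_i\le1,\ \sum_i\mathcal E(g_i)\le\tfrac12\Big\}. \tag{3}$$

This is the quantity produced by the usual hypercube argument for lower bounds. By (2), constants have zero energy, so $\Psi_\nu(t)\ge t$.

**Lemma 1.** *If $(g_i)$ is disjoint, $0\le g_i\le1$ and $\sum_i\mathcal E(g_i)\le B$, then*

$$\sum_i\min(\|g_i\|_\nu^2,t)\le(6B+1)\Psi_\nu(t).$$

*Proof.* At most $2B$ of the functions have energy above $1/2$, and each contributes at most $t\le\Psi_\nu(t)$. Place the others one at a time into groups of total energy at most $1/2$, opening a new group whenever the next function does not fit. Two consecutive groups have total energy above $1/2$, so there are at most $4B+1$ groups. Each contributes at most $\Psi_\nu(t)$. ∎

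### 2.2 Forests and Approximation by Amplitude

Fix $N=2^\ell$ with an integer $\ell\ge1$. A *tree* is a measurable map $X\to\{0,1\}^{4\ell}$. Its *nodes* are the sets of points whose images have a given prefix; some may be empty. A *forest* is a finite family of trees.

Let $\mathcal H:=\{2^{-1},\dots,2^{-\ell}\}$ be the set of amplitudes. For $h\in\mathcal H$, an *$h$-list* is a finite list of pairs $(G,v)$ such that $G$ is a node of the forest, $v\in h\mathbb Z\cap[-1,1]$, and no point lies in more than $2\ell$ of the sets $G$. The *cost* of a list $\mathcal L$ for a function $f$ is

$$t\,\#\mathcal L+h^2\,\nu\Big(X\setminus\bigcup_{\mathcal L}G\Big)+h^2\sum_{(G,v)\in\mathcal L}\nu\big(G\cap\{|f-v|>h\}\big). \tag{4}$$

Thus errors of size at most $h$ are free at amplitude $h$, and larger errors are charged $h^2$. Let $A(f;\nu,t)$ be the sum over $h\in\mathcal H$ of the minimal costs.

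We recover the $L_2$ norm from the amplitudes through the inequality

$$\|e\|_\nu^2\le64\sum_{h\in\mathcal H}h^2\,\nu\{|e|\ge4h\}+16N^{-2},\qquad |e|\le2. \tag{5}$$

It holds because $|e(x)|\ge4/N$ implies $4h\le|e(x)|<8h$ for some $h\in\mathcal H$.

### 2.3 An On-Line Estimator on a Forest

Let $a=(G,h,v,\sigma)$, where $G$ is a node, $h\in\mathcal H$, $v\in h\mathbb Z\cap[-1,1]$ and $\sigma=\pm1$. Define

$$T_a(x,r):=\sigma\,\chi_G(x)\min\big\{h,\ (\sigma(r-v)-2h)_+\big\},\qquad r\in[-1,1].$$

Each $T_a$ is continuous and nondecreasing in $r$, and $T_a(x,-1)\le0\le T_a(x,1)$. The number $Q$ of indices $a$ is at most $20N^5$ times the number of trees.

Start with weights $W_a=1$. For $i=1,2,\dots$ perform the following steps.

(i) Let $F_i(x)$ be the smallest $r\in[-1,1]$ such that $\sum_aW_aT_a(x,r)=0$.

(ii) On receiving $(x_i,y_i)$, multiply each $W_a$ by

$$1+\tfrac19\,T_a(x_i,F_i(x_i))\,(F_i(x_i)-y_i).$$

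The estimator is $f_{\mathbf z}:=\frac1m\sum_{i\le m}F_i$. Our first result holds for every forest and every $\rho$.

**Theorem 1.** *Let $m\le N$ and $u>0$. With probability at least $1-e^{-u}$,*

$$\|f_{\mathbf z}-f_\rho\|_\nu^2\le\frac1m\sum_{i\le m}\|F_i-f_\rho\|_\nu^2\le C(\ell^2+\log Q+u)\,A(f_\rho;\nu,1/m).$$

The central step is to bound the approximation functional by the bump functional.

**Theorem 2.** *Let $\mu$ be a probability measure such that $\Theta$ is totally bounded in $L_2(\mu)$. There is a finitely supported distribution on forests of $2\ell^2$ trees with the following property. For each $f\in\Theta$, with probability at least $3/4$,*

$$A(f;\nu,t)\le C\ell^9\,\Psi_\nu(t) \tag{6}$$

*simultaneously for all probability measures $\nu\le N\mu$ and all $t\in[1/N,1]$.*

Together these give our main result.

**Theorem 3.** *Let $\Theta$ be totally bounded in $L_2(\mu)$ and let $\beta\ge1$ be an integer. Run the estimator on the union of $\beta\ell$ independent forests drawn as in Theorem 2. For every $m\le N$ and every $\rho$ with $\nu\le N\mu$ and $f_\rho\in\Theta$,*

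$$\operatorname{Prob}\big\{\|f_{\mathbf z}-f_\rho\|_\nu^2>C\beta\,\ell^{11}\Psi_\nu(1/m)\big\}\le N^{-\beta}$$

*and*

$$E\|f_{\mathbf z}-f_\rho\|_\nu^2\le C\beta\,\ell^{11}\Psi_\nu(1/m)\le32\,C\beta\,\ell^{11}R_m(\Theta,\nu).$$

*Probability and expectation refer to the sample and the forests.*

Let $\varepsilon_k$ be the infimum of the radii for which $2^k$ balls of $L_2(\nu)$ cover $\Theta$. Put $H_\nu(t):=\inf_{k\ge1}(\varepsilon_k^2+kt)$.

**Corollary 1.** *Let $\nu$ be any probability measure for which $\Theta$ is totally bounded in $L_2(\nu)$. For all $m\ge2$,*

$$\tfrac1{32}\Psi_\nu(1/m)\le R_m(\Theta,\nu)\le C(\log m)^{11}\Psi_\nu(1/m),$$

$$\tfrac1{16}\Psi_\nu(1/m)\le H_\nu(1/m)\le C(\log m)^{10}\Psi_\nu(1/m).$$

### 2.4 Remarks on Implementation and Universality

The forests depend only on $\mathcal E$, $\mu$ and $N$, and are drawn before any data are seen. A new sample changes only the weights attached to nodes that contain it, of which there are $4\ell+1$ per tree. The covariate enters only through its images under the trees. For fixed $\beta$, a representation of $x$ by $O(\log^4N)$ bits is therefore enough for nearly minimax estimation, however large $X$ may be.

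The estimator can serve several priors at once without a selection step. Given at most $N$ energies with totally bounded classes, take the union of their forests. This can only decrease $A$, and it increases $\log Q$ by at most $\log N$. Hence Theorem 3 holds for each of the energies. By Lemma 1, halving $\mathcal E$ multiplies $\Psi_\nu$ by at most 7, so a dyadic list of energy budgets also covers the intermediate budgets.

## 3. Proof of the Result on a Fixed Forest

Write $f=f_\rho$, $e_i=F_i-f$ and $T_{a,i}(x)=T_a(x,F_i(x))$. The weights stay positive, and by step (i) the update preserves their sum. Thus $W_a\le Q$ at all times.

Let $Z=\frac19T_{a,i}(x_i)(F_i(x_i)-y_i)$. Since $|Z|\le1/9$, we have $(1+Z)^{-1}\le1-Z+\frac98Z^2$. Conditionally on the first $i-1$ samples,

$$EZ=\tfrac19\langle T_{a,i},e_i\rangle_\nu,\qquad EZ^2\le\tfrac4{81}\|T_{a,i}\|_\nu^2.$$

Consequently,

$$E(1+Z)^{-1}\le e^{-D_{a,i}/9},\qquad D_{a,i}:=\int\big(T_{a,i}e_i-\tfrac12T_{a,i}^2\big)\,d\nu.$$

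It follows that $W_a^{-1}\exp(\frac19\sum_iD_{a,i})$ is a positive supermartingale starting at 1. By Markov's inequality, a union bound and $W_a\le Q$, with probability at least $1-e^{-u}$ we have

$$\sum_{i\le m}D_{a,i}\le9(2\log Q+u)\quad\text{for all }a. \tag{7}$$

We work on this event.

Fix $h$ and an optimal $h$-list for $f$ with $t=1/m$, and let $A_h$ be its cost. For an entry $(G,v)$, let $T$ be the sum of the two functions $T_{a,i}$ with $\sigma=\pm1$. These two functions are disjoint, and $|T|\le h$. Consider a point $x\in G$.

- If $|f(x)-v|\le h$ and $T(x)\ne0$, then $e_i(x)$ has the sign of $T(x)$ and $|e_i(x)|\ge h$. So $Te_i-T^2/2\ge h|T|/2$ at $x$.
- If $|f(x)-v|\le h$ and $|e_i(x)|\ge4h$, then $|F_i(x)-v|\ge3h$, and hence $|T(x)|=h$.
- If $|f(x)-v|>h$, we still have $Te_i-T^2/2\ge-h|e_i|-h^2/2$.

Let $b(x)\le2\ell$ be the number of entries for which the last case occurs at $x$, and let $U$ be the set not covered by the list. Summing over the list gives the pointwise bound

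$$\sum_{(G,v)}\big(Te_i-\tfrac12T^2\big)\ge\tfrac{h^2}2\chi_{\{|e_i|\ge4h\}}-\tfrac{h^2}2\chi_U-b\,(h|e_i|+h^2).$$

By (4), $h^2\nu(U)+h^2\int b\,d\nu\le A_h$ and $h^2\int b^2\,d\nu\le2\ell A_h$. Also, the list has at most $mA_h$ entries.

Put $\bar e^{\,2}:=\frac1m\sum_i\|e_i\|_\nu^2$. Integrating, averaging over $i$, and using (7) and the Cauchy–Schwarz inequality, we get

$$\frac{h^2}{2m}\sum_i\nu\{|e_i|\ge4h\}\le(36\log Q+18u+1)A_h+\sqrt{2\ell A_h}\;\bar e.$$

Now sum over the $\ell$ amplitudes and apply (5). With $A=\sum_hA_h$,

$$\bar e^{\,2}\le C(\log Q+u+1)A+C\ell\sqrt A\;\bar e+16N^{-2}.$$

For $h=1/2$, an empty list costs $1/4$ and any other list costs at least $1/m$. Hence $N^{-2}\le4A$. Solving the quadratic inequality proves the second inequality of Theorem 1. The first follows from convexity. ∎

## 4. Proof of Theorem 2

Choose a finite $1/N$-net $\mathcal N\subset\Theta$ for the norm of $L_2(\mu)$. We first fix a probability measure $\pi$ on $\mathcal N$ and build a forest that works for most functions drawn from $\pi$. The minimax theorem then removes $\pi$. All probability spaces in the construction are countable.

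Until §4.4 we fix $h\in\mathcal H$ and put

$$w:=\frac h{12},\qquad\lambda:=6\ell,\qquad\eta:=\frac w{48\ell^2}.$$

Note that $e^{-\lambda}\le N^{-6}$.

### 4.1 A Random Hierarchy

Draw $f_1,\dots,f_{N^2}$ independently from $\pi$. Independently of these, draw independent shifts $\gamma_{d,b}\in\{0,\eta,2\eta,\dots\}$, for integers $1\le d\le4\ell$ and $|b|\le N^2$, with

$$\operatorname{Prob}\{\gamma_{d,b}\ge n\eta\}=\Big(1-\frac1{8\ell}\Big)^n.$$

Let $\Omega$ be the event that all shifts are at most $w$. Each shift exceeds $w$ with probability at most $e^{-\lambda}$, so $\operatorname{Prob}(\Omega^c)\le12\ell N^{-4}$.

Call a set $V$ *heavy* if $\mu(V)>N^{-2}$, and *light* otherwise. For heavy $V$, let $c_V(f)$ be the smallest median of $f$ under $\mu$ conditioned on $V$.

Suppose that a heavy set $V$ has been produced from $X$ by $d-1$ successive splits. A *$j$-split* of $V$, for $1\le j\le2\ell$, uses the scores

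$$S_0:=w+\gamma_{d,0},\qquad S_{\pm i}(x):=\pm\big(f_i(x)-c_V(f_i)\big)+\gamma_{d,\pm i},\quad1\le i\le2^j.$$

Each $x\in V$ goes to the piece whose score is largest. Ties are broken in a fixed order with $0$ first. We call piece $0$ *central*. On $\Omega$ the pieces have two properties.

- The piece $\pm i$ lies in $\{\pm(f_i-c_V(f_i))>0\}$, so its measure is at most $\mu(V)/2$.
- On the central piece $|f_i-c_V(f_i)|\le2w$ for all $i\le2^j$, so these functions oscillate there by at most $4w$.

The set $X$ is the only *cell* of generation $0$. For $j=1,\dots,2\ell$, apply a $j$-split to every heavy cell of generation $j-1$. Apply it again to every heavy noncentral piece, and continue in this way. The pieces at which the process stops are central or light. They are the *children* of the cell, and they form generation $j$. Cells are identified with the sequences of choices that produce them.

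We abandon any branch after $4\ell$ splits. On $\Omega$ this has no effect, since a piece that is to be split has had fewer than $2\ell$ noncentral outcomes and fewer than $2\ell$ central ones. On $\Omega$, a heavy cell $U$ of generation $j\ge1$ is central, and therefore

$$|f_i(x)-f_i(x')|\le4w\qquad(x,x'\in U,\ i\le2^j). \tag{8}$$

We next remove the points at which $f_1,f_2,\dots$ represent $\pi$ poorly. Let

$$q(x,x'):=\pi\{f:|f(x)-f(x')|>4w\},$$

$$P_j:=\big\{(x,x'):\ q(x,x')>\lambda2^{-j},\ \ \max_{i\le2^j}|f_i(x)-f_i(x')|\le4w\big\}.$$

A fixed pair belongs to $P_j$ with probability at most $e^{-\lambda}$. Let $Z$ be the set of $x$ such that $\mu\{x':(x,x')\in P_j\}>N^{-4}$ for some $1\le j\le2\ell$. By Markov's inequality, $E\mu(Z)\le2\ell N^{-2}$.

Call $x$ *padded* if, in every split in which it takes part, its largest score exceeds all the others by at least $\eta$. On $\Omega$, the *core* $X_0$ is the set of padded points outside $Z$. Off $\Omega$, put $X_0=\emptyset$.

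**Lemma 2.** *(a) If $U$ is a heavy cell of generation $j$ and $x\in U\cap X_0$, then*

$$\pi\{f:|f(x)-c_U(f)|>4w\}\le4\lambda2^{-j}.$$

*(b) Repeat the construction $2\ell$ times independently, and let $X_1$ be the set of points outside all the cores. Then $E\mu(X_1)\le C\ell^2N^{-2}$.*

*Proof.* Part (a) is trivial for $j=0$, so let $j\ge1$. If $|f(x)-c_U(f)|>4w$, then $|f(x)-f(x')|>4w$ for all $x'$ in a subset of $U$ with at least half its measure. The probability in (a) is therefore at most

$$\frac2{\mu(U)}\int_Uq(x,x')\,d\mu(x').$$

By (8), each $x'\in U$ satisfies either $q(x,x')\le\lambda2^{-j}$ or $(x,x')\in P_j$. Since $x\notin Z$ and $U$ is heavy, the last expression is at most $2\lambda2^{-j}+2N^{-2}\le4\lambda2^{-j}$.

For (b), every shift satisfies

$$\operatorname{Prob}\{\gamma\ge r+\eta\}\ge\Big(1-\frac1{8\ell}\Big)\operatorname{Prob}\{\gamma\ge r\}\qquad(r\in\mathbb R).$$

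Fix $x$, and condition on the functions $f_i$ and on the shifts of depth less than $d$. Conditioning further on the other shifts of depth $d$ shows that a given score leads by at least $\eta$ with probability at least $1-1/(8\ell)$ times the probability that it is maximal. Summing over the scores, the $d$-th split fails to pad $x$ with probability at most $1/(8\ell)$.

Hence $x$ is padded with probability at least $1/2$. It is unpadded in all repetitions with probability at most $N^{-2}$. Adding the contributions of $Z$ and $\Omega^c$ from each repetition gives (b). ∎

### 4.2 From Oscillations to Bumps

Fix an outcome in $\Omega$. For a cell $I$ with parent $U$, and for $f\in\mathcal N$, put

$$Y_I(f):=\{x\in I\cap X_0:\ |f(x)-c_U(f)|>5w\}.$$

The cells of generation $j$ are defined by $2^j$ functions, so (2) gives bumps on all of them with total energy of order $2^j$. The next lemma localizes these bumps to the places where a new function oscillates. This reduces the average energy to order $\ell$.

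**Lemma 3.** *For $1\le j\le2\ell$ there are numbers $B_j(f)\ge0$, with $\int B_j\,d\pi\le34\lambda$, such that*

$$\sum_{I\text{ of generation }j}\min\big(h^2\nu(Y_I(f)),t\big)\le C\ell^4\,(B_j(f)+1)\,\Psi_\nu(t)$$

*for every $f\in\mathcal N$, every probability measure $\nu$ and every $0<t\le1$.*

*Proof.* Let $I$ be a cell of generation $j$. At each split leading to $I$, take the score of the chosen piece minus the largest other score. Let $M_I$ be the minimum of these differences.

The same formula defines $M_I$ as a function of the vector $(f_1(x),\dots,f_{2^j}(x))$ on all of $\mathbb R^{2^j}$. It is 2-Lipschitz for the maximum norm, and $M_I\ge\eta$ on $I\cap X_0$. The paths leading to two different cells of generation $j$ diverge at some split. Their functions $M_I$ therefore cannot both be positive at any point of $\mathbb R^{2^j}$.

Let $k:=\lceil2^j/(16\lambda)\rceil$ and draw new independent functions $f'_1,\dots,f'_k$ from $\pi$. With $U$ the parent of $I$, define

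$$d_{U,n}:=\big(|f'_n-c_U(f'_n)|-4w\big)_+,$$

$$g_{I,n}:=\frac13\min\Big\{\eta,\ \Big(\min(M_I,d_{U,n})-\max_{n'\ne n}d_{U,n'}\Big)_+\Big\},$$

where an empty maximum is zero.

Each $g_{I,n}$ is a 1-Lipschitz function of the values of $f_1,\dots,f_{2^j},f'_1,\dots,f'_k$. It can be positive only where $M_I>0$ and $d_{U,n}$ is strictly larger than every other $d_{U,n'}$. These Lipschitz functions are thus disjoint as $(I,n)$ varies, and (2) gives

$$\sum_{n=1}^k\sum_I\mathcal E(g_{I,n})\le2(2^j+k).$$

Let $B_j(f)$ be the expectation of $\sum_I\mathcal E(g_{I,1})$ over $f'_2,\dots,f'_k$ when $f'_1=f$. By symmetry in $n$,

$$\int B_j\,d\pi\le2(2^j/k+1)\le34\lambda.$$

Now fix $f'_1=f$ and $x\in Y_I(f)$. Both $M_I$ and $d_{U,1}$ are at least $\eta$ at $x$. By Lemma 2(a), the probability that $d_{U,n}(x)>0$ for some $n\ge2$ is at most $(k-1)\,8\lambda2^{-j}\le1/2$. So $g_{I,1}(x)=\eta/3$ with probability at least $1/2$.

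If $\nu(Y_I(f))>0$, let $\theta_I$ be the $\nu$-proportion of $Y_I(f)$ on which $g_{I,1}=\eta/3$. Then $E\theta_I\ge1/2$. Since $\min(\theta r,t)\ge\theta\min(r,t)$ for $0\le\theta\le1$,

$$E\min(\|g_{I,1}\|_\nu^2,t)\ge\frac12\Big(\frac\eta{3h}\Big)^2\min\big(h^2\nu(Y_I(f)),t\big).$$

Sum over $I$. By Lemma 1, the left side sums to at most $(6B_j(f)+1)\Psi_\nu(t)$. Since $h/\eta=576\ell^2$, the lemma follows. ∎

### 4.3 From the Hierarchy to a Tree and a List

We remain on $\Omega$. To each heavy cell associate an *atom*, consisting of its points that lie in $X_0$ and in none of its heavy children. These atoms partition $X_0$. Arrange them in depth-first order and append $X\setminus X_0$. For every heavy cell $U$, the set $U\cap X_0$ is then an interval of atoms.

There are at most $(2\ell+1)N^2+1\le N^4$ atoms. Sending a point to the binary expansion of the position of its atom defines a tree of depth $4\ell$. Every interval of atoms is a disjoint union of at most $8\ell$ nodes. Off $\Omega$ we take a constant map as the tree, and use the empty list below.

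Let $f\in\mathcal N$, $\nu\le N\mu$ and $1/N\le t\le1$. Define

$$\mathcal D:=\{X\}\cup\{I:\ h^2\nu(Y_I(f))>t\}.$$

A light cell has $\nu$-measure at most $1/N$, so all cells of $\mathcal D$ are heavy.

For $x\in X_0$, let $U(x)$ be the cell of $\mathcal D$ of latest generation that contains $x$. The endpoints of the intervals belonging to $\mathcal D$ divide $X_0$ into at most $2\#\mathcal D$ intervals, and $U(x)$ is constant on each. Decompose these intervals into nodes. Pair each node with a point $v$ of $h\mathbb Z\cap[-1,1]$ nearest to $c_{U(x)}(f)$. This gives at most $16\ell\,\#\mathcal D$ entries, whose nodes partition $X_0$.

Suppose that $x\in X_0$ and $|f(x)-c_{U(x)}(f)|>5w$. If $U(x)$ has generation less than $2\ell$, then $x$ lies in a child $I\notin\mathcal D$ of $U(x)$, and $x\in Y_I(f)$. Otherwise $x$ belongs to

$$Y_*(f):=\bigcup_{U\text{ heavy, of generation }2\ell}\{x\in U\cap X_0:\ |f(x)-c_U(f)|>5w\}.$$

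By Lemma 2(a), $\int\mu(Y_*(f))\,d\pi(f)\le4\lambda N^{-2}$.

Now let $\tilde f\in\Theta$ satisfy $\|\tilde f-f\|_\mu\le1/N$. Then $h^2\nu\{|\tilde f-f|>w\}\le144/N\le144t$. Since $w+5w+h/2=h$, the first and third terms of (4), for this list and for $\tilde f$, add up to at most

$$16\ell t\,\#\mathcal D+h^2\sum_{I\notin\mathcal D}\nu(Y_I(f))+N\mu(Y_*(f))+144t.$$

By the definition of $\mathcal D$, Lemma 3, and $1/N\le t\le\Psi_\nu(t)$, this is at most $\Gamma(f)\Psi_\nu(t)$, where

$$\Gamma(f):=C\ell^5\sum_{j=1}^{2\ell}(B_j(f)+1)+N^2\mu(Y_*(f)).$$

The number $\Gamma(f)$ does not depend on $\nu$, $t$ or $\tilde f$, and

$$\int\Gamma\,d\pi\le C\ell^7. \tag{9}$$

Off $\Omega$, put $\Gamma=0$.

### 4.4 Conclusion of the Proof

For each $h\in\mathcal H$, carry out the construction $2\ell$ times independently. This produces a forest of $2\ell^2$ trees. For a given $h$, the $2\ell$ lists together form an $h$-list, whose uncovered set is the set $X_1$ of Lemma 2(b). We have $h^2\nu(X_1)\le N^2\mu(X_1)\Psi_\nu(t)$.

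Let $\Gamma^*(f)$ be the sum of $\Gamma(f)$ over all the trees and of $N^2\mu(X_1)$ over all the amplitudes. Then

$$A(\tilde f;\nu,t)\le\Gamma^*(f)\,\Psi_\nu(t)$$

for all $\tilde f$, $\nu$ and $t$ as above. By (9) and Lemma 2(b), $E\int\Gamma^*\,d\pi\le C_0\ell^9$ with an absolute constant $C_0$.

Say that a forest *serves* $f\in\mathcal N$ if $A(\tilde f;\nu,t)\le4C_0\ell^9\Psi_\nu(t)$ for all these $\tilde f$, $\nu$ and $t$. This notion does not involve $\pi$. By Markov's inequality, for every $\pi$ some forest of $2\ell^2$ trees serves a subset of $\mathcal N$ of $\pi$-measure at least $3/4$.

The set $\mathcal N$ has finitely many subsets, so von Neumann's minimax theorem applies. It gives a finitely supported distribution on forests that serves each $f\in\mathcal N$ with probability at least $3/4$. Since $\mathcal N$ is a $1/N$-net of $\Theta$, Theorem 2 follows. ∎

## 5. Proof of Theorem 3 and Corollary 1

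*The upper bound on the risk.* With probability at least $1-4^{-\beta\ell}=1-N^{-2\beta}$, one of the forests satisfies (6) for $f_\rho$. Their union then satisfies it too. Apply Theorem 1 with $u=2\beta\ell$ and $Q\le40\beta\ell^3N^5$. The total failure probability is at most $2N^{-2\beta}\le N^{-\beta}$. The bound in expectation follows because the squared error is at most 4 and $N^{-\beta}\le1/m\le\Psi_\nu(1/m)$.

*A cube in $\Theta$.* Let $(g_i)$ be admissible in (3), and discard the functions of zero norm. Choose $\alpha_i\in(0,1]$ with $\|\alpha_ig_i\|_\nu^2=\min(\|g_i\|_\nu^2,t)$. For signs $\omega_i$, put

$$f_\omega:=\frac12\sum_i\omega_i\alpha_ig_i=\frac12\Big(\max_{\omega_i=1}\alpha_ig_i-\max_{\omega_i=-1}\alpha_ig_i\Big).$$

The last expression is a 1-Lipschitz function of $(g_i)$, so (2) gives $f_\omega\in\Theta$. We can write $f_\omega=\sum_i\omega_ib_i\phi_i$ with orthonormal $\phi_i$ and $4b_i^2=\min(\|g_i\|_\nu^2,t)$. For every $g\in L_2(\nu)$,

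$$\|g-f_\omega\|_\nu^2\ge\sum_ib_i^2\,\mathbf 1\{\omega_i\ne\operatorname{sign}\langle g,\phi_i\rangle_\nu\}, \tag{10}$$

with the convention $\operatorname{sign}0=1$.

*The lower bound on the risk.* This is Assouad's argument. Take $t=1/m$ and responses $y=\pm1$ with conditional mean $f_\omega$. For $|r|\le1/2$, the Kullback–Leibler divergence between the laws on $\{\pm1\}$ with means $r$ and $-r$ is $r\log\frac{1+r}{1-r}\le4r^2$.

Changing one sign $\omega_i$ therefore changes the law of the sample by a divergence of at most $4mb_i^2\le1$. By Pinsker's inequality, the total variation distance is at most $2^{-1/2}$. For uniformly random $\omega$, every guess of $\omega_i$ thus errs with probability at least $(1-2^{-1/2})/2>1/8$. Now (10) gives $R_m(\Theta,\nu)\ge\frac18\sum_ib_i^2$, and hence $R_m(\Theta,\nu)\ge\Psi_\nu(1/m)/32$.

This proves Theorem 3. Taking $\mu=\nu$ and $m\le N<2m$ proves the first line of Corollary 1. We keep these choices, and $t=1/m$, for the second line.

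*The lower bound on the entropy.* By (10), a uniformly random $f_\omega$ lies in a given ball of radius $\varepsilon$ with probability at most

$$e^{\varepsilon^2/t}\prod_i\frac{1+e^{-b_i^2/t}}2\le\exp\Big(\frac{\varepsilon^2}t-\frac1{4t}\sum_ib_i^2\Big).$$

If $2^k$ such balls cover $\Theta$, then $\sum_ib_i^2\le4(\varepsilon^2+kt)$. Hence $\Psi_\nu(t)\le16H_\nu(t)$.

*The upper bound on the entropy.* Let $a\ge t$ denote the right side of (6). Consider a finite set $\mathcal P\subset\Theta$ whose pairwise squared distances exceed $128a+16N^{-2}$. By averaging, some forest satisfies (6) for at least three quarters of $\mathcal P$.

The optimal lists of any such function have at most $a/t$ entries in total. There are thus at most $(Q+1)^{a/t}$ possible systems of lists. If $f$ and $f'$ have the same system, (4) gives

$$\sum_hh^2\nu\{|f-f'|\ge4h\}\le2a.$$

By (5) and the separation of $\mathcal P$, this forces $f=f'$. Hence $\#\mathcal P\le2(Q+1)^{a/t}$, where $\log Q\le C\ell$. A maximal such $\mathcal P$ is a cover of $\Theta$ with squared radius at most $Ca$. Therefore $H_\nu(t)\le C\ell a$. ∎

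## 6. The Need for Several Trees and for Condition (2)

### 6.1 One Master Tree Is Not Enough

Let $X=[0,1]^3\times[0,1]$, with points $(\xi,\tau)$ and Lebesgue measure $\nu$. If $f(\xi,\cdot)$ is 1-Lipschitz for every $\xi$, put

$$\mathcal E(f):=\int_0^1|f(\cdot,\tau)|_{BV}\,d\tau,$$

and put $\mathcal E(f)=\infty$ otherwise. This is a first-order energy, because the maps in (2) preserve the Lipschitz constraint. Its class $\Theta$ consists of functions of bounded variation in space that are Lipschitz in time. It is a class of mixed integrability, of the kind considered by Kerkyacharian et al. (2001).

In the next theorem a *master tree* is any tree of measurable sets, of any depth, with root $X$ and with each internal node partitioned by finitely many children, at least two. We write $P_\Lambda$ for the orthogonal projection onto the functions that are constant on the cells of a partition $\Lambda$.

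**Theorem 4.** *For this class and all $m\ge2$,*

$$c\,m^{-1/3}\le R_m(\Theta,\nu)\le C(\log m)^4m^{-1/3}.$$

*On the other hand, for every master tree and every $n\ge1$,*

$$\sup_{f\in\Theta}\ \inf_{\#\Lambda\le n}\|f-P_\Lambda f\|_\nu\ge c\,n^{-1/5}, \tag{11}$$

*where $\Lambda$ ranges over the partitions generated by that tree.*

Thus $\Theta$ is not bounded in $\mathcal B^s$ for any $s>1/5$, whichever master tree is used. The uniform guarantee available through these spaces is at best $m^{-2/7}$, while the minimax exponent is $1/3$.

*Proof of the bounds on $R_m$.* Let $t=1/m$. For small $t$, the indicators of $ct^{-2/3}$ disjoint spatial cubes of side $t^{1/3}$ are admissible in (3). Together with $\Psi_\nu(t)\ge t$, this gives the lower bound.

For the upper bound, let $N$ be the least power of two that is at least $\max(m,4)$. For $h<t^{1/3}$ use the empty list, which costs at most $t^{2/3}$. For $h\ge t^{1/3}$ use the tree that first divides time into slabs of width $h/4$, and then divides space dyadically until the side is at most $t^{1/3}$. Its binary depth is at most $4\ell$.

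Given $f\in\Theta$, choose in each slab a time slice whose variation is at most the average over that slab. The variations of these slices add up to at most $4/h$. In each slab, subdivide a cube as long as its side exceeds $t^{1/3}$ and the variation of the slice in its interior exceeds $t^{2/3}/h$. At each spatial level at most $4t^{-2/3}$ cubes are subdivided, over all slabs together. So there are at most $C\ell t^{-2/3}$ final cells.

Give each cell the mean of the slice over its cube, rounded to $h\mathbb Z$. We use the Poincaré–Sobolev inequality on a cube $K\subset\mathbb R^3$,

$$\|g-g_K\|_{L_{3/2}(K)}\le C|g|_{BV(K)},$$

where $g_K$ is the mean (Ambrosio et al., 2000). In a final cube, the slice therefore differs from its mean by more than $h/4$ on a volume of at most $Ct/h^3$. This is trivially true for cubes of side at most $t^{1/3}$.

Since $f$ is within $h/4$ of its slice, each cell contributes at most $Ct$ to (4). Hence $A(f;\nu,t)\le C\ell^2t^{1/3}$. Integrating Theorem 1 over $u$ gives the upper bound.

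*Proof of (11).* Let $r$ be any number larger than the square of the left side of (11). It suffices to show that $n\ge cr^{-5/2}$ when $r$ is below a small absolute constant.

The function $\tau$ belongs to $\Theta$. Let $\Lambda_0$ have at most $n$ cells and approximate it with squared error at most $r$. Divide time into $b:=\lfloor1/(200\sqrt r)\rfloor$ equal slabs. Let $X_j$ be the union of the cells of $\Lambda_0$ on which $P_{\Lambda_0}\tau$ lies in slab $j$. Call a point *correct* if, for some $j$, it lies both in $X_j$ and in slab $j$.

The points within $1/(40b)$ of a slab boundary have measure $1/20$. The other incorrect points have measure at most $1600b^2r\le1/25$. So the correct points have measure at least $0.9$.

Divide space into cubes of side $\delta\in[400r,800r]$, with $1/\delta$ an integer. Put $k:=\lfloor1/(6\delta^2)\rfloor$ and choose the $k$ cubes $K_1,\dots,K_k$ over which the proportion of correct points is largest. Let $p_{ij}$ be this proportion in the part of slab $j$ over $K_i$. Then $\sum_{i,j}p_{ij}\ge0.9kb$. All the functions

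$$f_\omega(\xi,\tau)=\sum_i\omega_i\chi_{K_i}(\xi),\qquad\omega\in\{0,1\}^k,$$

belong to $\Theta$.

Fix $j$. A refinement within the tree of the cells of $\Lambda_0$ in $X_j$ into $L$ cells involves at most $2L$ nodes. It is described by one bit per node. Hence at most $8^L$ functions $g:X_j\to\{0,1\}$ are constant on the cells of such a refinement.

For each such $g$, consider the measure of the set of correct points of $X_j$ over $\bigcup_iK_i$ where $g\ne f_\omega$, divided by $\delta^3/b$. For uniformly random $\omega$, this is a sum of $k$ independent variables in $[0,1]$, with mean $\frac12\sum_ip_{ij}$. By Hoeffding's inequality, it falls below its mean by more than $k/8+6L$ with probability at most $e^{-k/32-3L}$.

Summing over $g$, over $L\ge1$ and over $j$ gives at most $be^{-k/32}$, which is less than 1 for small $r$. Fix an $\omega$ for which none of these events occurs.

Let $\Lambda$ have at most $n$ cells and approximate $f_\omega$ with squared error at most $r$. Rounding $P_\Lambda f_\omega$ to $\{0,1\}$ gives a function with squared error at most $4r$. Since $\Lambda$ and $\Lambda_0$ come from the same tree, their common refinement has at most $2n$ cells. Summing the preceding estimates over $j$, we obtain

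$$4r\ge\frac{\delta^3}b\Big(0.45kb-\frac{kb}8-12n\Big).$$

If $n\le kb/60$, the right side is at least $k\delta^3/8\ge\delta/96>4r$, a contradiction. Hence $n>kb/60\ge cr^{-5/2}$. ∎

### 6.2 The Sum in (2) Cannot Be Dropped

One might hope that convexity, together with stability under one Lipschitz superposition at a time, would suffice for Theorem 3. The following example, in the spirit of Dudley et al. (1994), shows that it does not.

**Proposition 1.** *For every $m\ge2$ there are a finite set $X$ with uniform measure $\mu$, a convex $\mathcal E$ satisfying (2) for $n=1$, and marginals $\nu_\alpha\le12m^2\mu$, with the following properties. We have $R_m(\Theta,\nu_\alpha)\le C/m$ for every $\alpha$. Yet every estimator that is not given $\alpha$ has risk at least $1/2$ for some $\alpha$ and some $f_\rho\in\Theta$.*

*Proof.* Let $q\in[6m^2,12m^2)$ be a power of two. Let $U$ be half of the field $\mathbb F_q$, and let $u\mapsto u'$ be a bijection from $U$ onto its complement. Let $\operatorname{sg}:\mathbb F_q\to\{\pm1\}$ take both values equally often. Put $X=U\times\mathbb F_q$.

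For each polynomial $\alpha$ of degree at most $2m+1$, let $\nu_\alpha$ be uniform on its graph over $U$. Then $\nu_\alpha\le q\mu$. Define $f_\alpha(u,\alpha(u))=\operatorname{sg}(\alpha(u'))$, and $f_\alpha=0$ off the graph. Let $P_\alpha$ be the conditional expectation given $f_\alpha$ under $\nu_\alpha$, and put

$$\mathcal E(f):=m\max_\alpha\|f-P_\alpha f\|_{\nu_\alpha}^2.$$

This is a maximum of weighted sums of squared differences. It is therefore convex and satisfies (2) for $n=1$.

Two distinct graphs share at most $2m+1$ points. So for $\alpha'\ne\alpha$ we have $\|f_\alpha\|^2_{\nu_{\alpha'}}\le2(2m+1)/q\le1/m$, and it follows that $f_\alpha\in\Theta$. An estimator that knows $\alpha$ need only estimate two conditional means. This gives $R_m(\Theta,\nu_\alpha)\le C/m$.

Now draw $\alpha$ uniformly and let $y=f_\alpha(x)$. With probability at least $1-2m/q\ge1/2$, the first coordinate of a new point differs from those of all the samples. The values of $\alpha$ at any $2m+2$ distinct points are independent and uniform. On this event, the label of the new point is thus a fair sign, independent of that point and of the data. Every prediction then has expected squared error at least 1. ∎

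## References

N. Alon, R. Karp, D. Peleg and D. West. A graph-theoretic game and its application to the $k$-server problem. *SIAM J. Comput.*, 1995.

L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.

P. Binev, A. Cohen, W. Dahmen, R. DeVore and V. Temlyakov. Universal algorithms for learning theory, Part I: piecewise constant functions. *J. Mach. Learn. Res.*, 2005.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.

N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella. Random spanning trees and the prediction of weighted graphs. *J. Mach. Learn. Res.*, 2013.

B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 1989.

R. DeVore, R. Nowak, R. Parhi, G. Petrova and J. Siegel. Optimal recovery meets minimax estimation. arXiv:2502.17671, 2025.

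R. Dudley, S. Kulkarni, T. Richardson and O. Zeitouni. A metric entropy bound is not sufficient for learnability. *IEEE Trans. Inform. Theory*, 1994.

Z. Fan and L. Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Ann. Statist.*, 2018.

Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

A. Hu, A. Green and R. Tibshirani. The Voronoigram: minimax estimation of bounded variation functions from scattered data. arXiv:2212.14514, 2022.

J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. *COLT*, 2016.

P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. *J. Comput. System Sci.*, 2001.

N. Kajino and R. Shimizu. Contraction properties and differentiability of $p$-energy forms with applications to nonlinear potential theory on self-similar sets. arXiv:2404.13668, 2024.

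G. Kerkyacharian, O. Lepski and D. Picard. Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields*, 2001.

J. Lee, S. Oveis Gharan and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 2014.

P. Liautaud, P. Gaillard and O. Wintenberger. Minimax adaptive online nonparametric regression over Besov spaces. arXiv:2505.19741, 2025.

N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 1993.

O. H. Madrid Padilla, J. Sharpnack, J. Scott and R. Tibshirani. The DFS fused lasso: linear-time denoising over general graphs. *J. Mach. Learn. Res.*, 2018.

G. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.

V. Sadhanala, Y.-X. Wang and R. Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. *NIPS*, 2016.

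J. Sharpnack, A. Singh and A. Krishnamurthy. Detecting activations over graphs using spanning tree wavelet bases. *AISTATS*, 2013.

V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
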